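# The boundary of the inexact Pareto critical set is a manifold for almost every error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expensive multiobjective problems are often solved with surrogate models whose gradients are correct only up to given error bounds. The Pareto critical set then lies in a tight superset $\{\varphi\le0\}$, whose boundary can be traced by continuation. The existing justification is a local differentiability theorem for $\varphi$. It requires a unique, strictly positive multiplier and leaves open whether $\varphi^{-1}(0)$ is a manifold. In this article, we prove a global result without nondegeneracy assumptions. For any $k$ objectives of class $C^{n,1}$ in $n$ variables and almost every error bound, $\varphi^{-1}(0)$ is the boundary of the superset and a Lipschitz hypersurface. Outside a closed set of dimension at most $n-2$, the multiplier is unique and $\varphi$ is continuously differentiable with nonzero gradient. After almost every linear perturbation of the objectives, this dimension bound improves to $\min\{k-3,n-2\}$. The smoothness threshold and both dimension bounds are sharp. For reduced basis models, the manifold property holds on compact sets for all sufficiently small error bounds.

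## 1 Introduction

Design and control problems usually involve several competing criteria, so their solution is a whole set of compromises. Continuation methods explore this set by using the manifold structure of the optimality conditions [15]. When each evaluation requires the solution of a partial differential equation (PDE), one passes to a reduced model and has to account for the resulting errors in the gradients.

Peitz and Dellnitz [20] enclosed the Pareto critical set using the largest of these errors. Banholzer, Gebken, Dellnitz, Peitz and Volkwein [1] found the smallest enclosure that individual error bounds allow. It has the form $\{\varphi\le0\}$, where $\varphi$ is the optimal value of a possibly indefinite quadratic problem on the simplex. Their fastest method, Strategy 2, traces only $\varphi^{-1}(0)$; see also [10]. It rests on [1, Theorem 2.11]: $\varphi$ is $C^1$ near a zero $\bar u$ if the quadratic problem is uniquely solvable near $\bar u$ and its solution at $\bar u$ is strictly positive. Two questions remain open there. Uniqueness at almost all zeros is assumed on the basis of a dimension count. The condition $\nabla\varphi\ne0$, which would make the zero set a manifold, is left to a numerical test.

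To our knowledge, neither question has been settled since. The structural results in [11, 14, 18, 19] concern exact Pareto sets and Pareto critical sets. Svaiter [22] showed that the length of the steepest descent direction is Lipschitz, while the direction itself is in general only Hölder continuous. Nonsmooth Sard theorems are available for continuous selections and min-type functions [2, 3] and for tame functions [5], but they do not describe the corners of a level set. Applying Sard's theorem directly on the faces of the simplex requires objectives of class $C^{n+k}$.

In this article, we answer both questions. After a local analysis that needs neither uniqueness nor positivity, we state the global theorem, whose smoothness requirement does not depend on $k$ (Section 2). We then draw consequences for continuation with reduced basis models (Section 3) and prove sharpness (Section 4). The main step is to express all generalized normals of $\varphi^{-1}(0)$ through finitely many smooth functions on open subsets of the variable space. This leads to a situation like the one in [2]. Obtaining strict complementarity by perturbing right-hand sides is an idea of Spingarn and Rockafellar [21], and linear perturbations were used for exact Pareto sets in [14].

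## 2 The boundary of the superset for inexact objective gradients

In this section, we first fix the setting. We then study $\varphi$ near a single zero and afterwards along its whole zero set.

### 2.1 Multiobjective optimization with inexact gradients

Let $n\ge2$, let $U\subseteq\mathbb R^n$ be open, and let $J\in C^{s+1}(U,\mathbb R^k)$, with an integer $s\ge1$, be the surrogate objective ($J^r$ in [1]). We write
$$G=DJ,\qquad g_i=\nabla J_i,\qquad H_\alpha=\sum_i\alpha_i\nabla^2J_i,\qquad \Delta_k=\Big\{\alpha\in\mathbb R^k:\alpha\ge0,\ \sum_i\alpha_i=1\Big\}.$$
Vector inequalities are componentwise, and boundaries are taken in $U$. The class $C^{m,1}$ consists of functions with locally Lipschitz derivatives of order $m$, and $\mathcal H^d$ is the Hausdorff measure.

For an *error bound* $\epsilon\in(0,\infty)^k$, let
$$Q=GG^\top-\epsilon\epsilon^\top,\qquad \omega(u,\alpha)=\alpha^\top Q(u)\alpha,\qquad \varphi(u)=\min_{\alpha\in\Delta_k}\omega(u,\alpha).\tag{1}$$
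We set $P(\epsilon)=\{\varphi\le0\}$ and $Z(\epsilon)=\{\varphi=0\}$, and omit $\epsilon$ when it is fixed. The set $P$ contains the Pareto critical points of every objective whose $i$-th gradient is within $\epsilon_i$ of $g_i$ for all $i$. It is the smallest set with this property [1, Lemmas 2.6 and 2.8].

Let $S(u)$ be the set of minimizers in (1). By compactness, $S$ is upper semicontinuous and $\varphi$ is locally Lipschitz. Every $\alpha\in S(u)$ satisfies the first-order condition
$$(Q(u)\alpha)_i\ge\varphi(u)\ \text{ for all } i,\quad\text{with equality if }\alpha_i>0.\tag{2}$$
By Danskin's theorem [6], the directional derivatives of $\varphi$ are
$$\varphi'(u;h)=\min_{\alpha\in S(u)}\nabla_u\omega(u,\alpha)^\top h,\qquad \nabla_u\omega=2H_\alpha G^\top\alpha,\tag{3}$$
and $\varphi$ is $C^1$ on every open set where $S$ is single-valued.

### 2.2 Local structure

Although (1) need not be convex, it has a simple description at the zeros of $\varphi$. This is a weighted form of the duality for steepest descent directions in [9].

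**Lemma 2.1.** *For $u\in Z$, there is exactly one unit vector $v=v(u)$ with $Gv\ge\epsilon$. Let*
$$I(u)=\{i:g_i^\top v=\epsilon_i\},\qquad \Lambda(u)=\{\lambda\ge0:\operatorname{supp}\lambda\subseteq I(u),\ G^\top\lambda=v\}.$$
*Then $\Lambda(u)=\{\alpha/\epsilon^\top\alpha:\alpha\in S(u)\}$. This set is a nonempty polytope, and the gradients indexed by the support of a vertex are linearly independent.*

*Conversely, if at $u\in U$ a unit vector $v$ satisfies $Gv\ge\epsilon$ and the set $\Lambda$ formed with it is nonempty, then $u\in Z$.*

*Proof.* Let $\alpha\in S(u)$. Since $\omega(u,\alpha)=0$, the vector $v=G^\top\alpha/\epsilon^\top\alpha$ has length one. Moreover, $Q\alpha=(\epsilon^\top\alpha)(Gv-\epsilon)$, so $Gv\ge\epsilon$ by (2).

For any unit vector $v$ with $Gv\ge\epsilon$ and any $\beta\in\Delta_k$, we have
$$\|G^\top\beta\|\ge v^\top G^\top\beta\ge\epsilon^\top\beta .$$
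Equality holds throughout exactly if $G^\top\beta=(\epsilon^\top\beta)v$ and $\operatorname{supp}\beta\subseteq I$. This gives the uniqueness of $v$, the formula for $\Lambda(u)$ and the converse.

The formula shows that the polyhedron $\Lambda(u)$ is compact. If the gradients on the support of $\lambda$ were dependent, we could move $\lambda$ in both directions along a linear dependence, so $\lambda$ would not be a vertex. ∎

**Definition 2.2.** The *normal polytope* at $u\in Z$ is $N(u)=\{H_\lambda v:\lambda\in\Lambda(u)\}$. We consider three exceptional sets:
$$\begin{aligned}
C(\epsilon)&=\{u\in Z:0\in N(u)\},\\
L(\epsilon)&=\{u\in Z:(g_i(u))_{i\in I(u)}\text{ is linearly dependent}\},\\
W(\epsilon)&=\{u\in Z:\operatorname{supp}\lambda\ne I(u)\text{ for some }\lambda\in\Lambda(u)\}.
\end{aligned}$$

Thus $C$ consists of the critical zeros, and strict complementarity fails on $W$. Lemma 2.1 gives $L\subseteq W$.

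All three sets are closed in $U$. Indeed, if $u_m\to u$ in $Z$, then $v(u_m)\to v(u)$ by uniqueness. Hence $I(u_m)\subseteq I(u)$ for large $m$. Any sequence $\lambda^m\in\Lambda(u_m)$ is bounded, since $\epsilon^\top\lambda^m=1$, and its limit points lie in $\Lambda(u)$.

For $\alpha\in S(u)$ and $\lambda=\alpha/\epsilon^\top\alpha$, we also have
$$\nabla_u\omega(u,\alpha)=2(\epsilon^\top\alpha)^2H_\lambda v.\tag{4}$$

**Theorem 2.3.** *Let $\bar u\in Z$.*

*(a) If $\bar u\notin C$, then near $\bar u$ and in suitable orthogonal coordinates, $P$ is the subgraph of a Lipschitz function and $Z=\partial P$ is its graph. The tangent cone of $Z$ at $\bar u$ is*
$$T=\Big\{h:\min_{p\in N(\bar u)}p^\top h=0\Big\}.\tag{5}$$

*(b) If $\bar u\notin L$, then near $\bar u$ problem (1) is uniquely solvable and $\varphi$ is $C^1$. If $s\ge2$, then $\varphi$ is $C^{1,1}$ there.*

*(c) If $\bar u\notin W$, then $\varphi$ is $C^s$ near $\bar u$.*

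*Proof.* (a) As $N(\bar u)$ is compact and convex, there is a unit vector $e$ with $p^\top e>0$ for all $p\in N(\bar u)$. By (4) and upper semicontinuity, there are $c>0$, a ball $B$ around $\bar u$ and a compact set $S_0\subseteq\Delta_k$ such that $S(u)\subseteq S_0$ on $B$ and $\nabla_u\omega^\top e\ge c$ on $B\times S_0$. Minimizing over $S_0$ gives
$$\varphi(u+\tau e)\ge\varphi(u)+c\tau\qquad(\tau\ge0,\ \ u,\,u+\tau e\in B).$$
In a thin cylinder around $\bar u$ with axis $e$, each segment parallel to $e$ therefore contains exactly one zero. Its height is Lipschitz with constant $\operatorname{Lip}(\varphi)/c$.

Near $\bar u$ we obtain $c\operatorname{dist}(u,Z)\le|\varphi(u)|\le\operatorname{Lip}(\varphi)\operatorname{dist}(u,Z)$. So the tangent cone is $\{h:\varphi'(\bar u;h)=0\}$, which equals (5) by (3) and (4).

(b) Let $I=I(\bar u)$. Linear independence gives $\Lambda(\bar u)=\{\bar\lambda\}$ and $S(\bar u)=\{\bar\alpha\}$. For $j\notin I$ we have $(Q(\bar u)\bar\alpha)_j>0$. By (2) and upper semicontinuity, all minimizers at nearby points are supported in $I$.

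If $\beta\in\mathbb R^k$ is supported in $I$, then at $\bar u$
$$\beta^\top Q\beta=\|G^\top\beta\|^2-(v^\top G^\top\beta)^2\ge0,$$
with equality only for $\beta\in\mathbb R\bar\lambda$. Hence there is $c>0$ such that $\beta^\top Q(u)\beta\ge c\|\beta\|^2$ for all $u$ near $\bar u$ and all $\beta$ supported in $I$ with $\sum_i\beta_i=0$.

Thus (1) reduces to a strongly convex problem on a fixed face of $\Delta_k$, with a unique solution $\alpha(u)$. Adding the variational inequalities at $u$ and $u'$ yields $c\|\alpha(u)-\alpha(u')\|\le\|Q(u)-Q(u')\|$. The claims follow from $\nabla\varphi(u)=\nabla_u\omega(u,\alpha(u))$.

(c) Now $\bar\alpha$ lies in the relative interior of that face, and so does $\alpha(u)$ for $u$ near $\bar u$. Therefore $\alpha(u)$ minimizes $\omega(u,\cdot)$ on the affine hull of the face. It is the solution of a regular linear system with $C^s$ coefficients. ∎

We call $u\in Z\setminus C$ a *corner* if $N(u)$ contains two linearly independent vectors. At a corner, $T$ is not a hyperplane, since every $p\in N(u)$ is nonnegative on $T$ and would then be orthogonal to it. All corners lie in $L$.

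**Remark 2.4.** The proofs of Lemma 2.1 and Theorem 2.3 also apply to $\epsilon\ge0$, provided that $\epsilon^\top\alpha>0$ on $S(\bar u)$. For $\epsilon\ne0$, the hypotheses of [1, Theorem 2.11] imply this, as well as $I(\bar u)=\{1,\dots,k\}$ and $\bar u\notin W$. That theorem is then a special case of (c), and its assumption of uniqueness in a neighborhood is redundant. Since $L\subseteq W$, its hypotheses can only hold if $k\le n$. ■

### 2.3 Global structure

It remains to show that the exceptional sets are small. Let $A\subseteq\{1,\dots,k\}$ be nonempty. For a matrix $X\in\mathbb R^{k\times n}$ whose submatrix $X_A$ of rows indexed by $A$ has full row rank, define
$$V_A(X)=X_A^\top(X_AX_A^\top)^{-1}\epsilon_A,\qquad R_A(X)=\|V_A(X)\|^{-1}.$$
The vector $V_A(X)$ is the unique solution of $X_AV=\epsilon_A$ in the row space of $X_A$. The function $R_A$ is analytic and positively homogeneous of degree one. Hence $\rho_A=R_A\circ G$ is as smooth as $G$ on its open domain $U_A\subseteq U$.

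These finitely many functions describe the normals for all multiples of $\epsilon$ at once.

**Lemma 2.5.** *Let $t>0$ and $u\in Z(t\epsilon)$, with $v$ and $\Lambda$ formed for the error bound $t\epsilon$.*

*(a) If $\lambda$ is a vertex of $\Lambda(u)$ with support $A$, then $u\in U_A$, $v=tV_A(G(u))$, $\rho_A(u)=t$ and $\nabla\rho_A(u)=tH_\lambda v$.*

*(b) If $u\in C(t\epsilon)$, then there are $A_0,\dots,A_p$, $p\le n$, with $\rho_{A_j}(u)=t$ for all $j$, such that the vectors $\nabla\rho_{A_j}(u)$ are affinely independent and have $0$ in their convex hull.*

*Proof.* (a) Lemma 2.1 gives $u\in U_A$, $v=G_A^\top\lambda_A$ and $G_Av=t\epsilon_A$. So $v=tV_A$ and $\rho_A(u)=t$. With $M=G_AG_A^\top$, we have $\rho_A^{-2}=\epsilon_A^\top M^{-1}\epsilon_A$ and $M(u)^{-1}\epsilon_A=\lambda_A/t$. Differentiation at $u$, with $\lambda$ fixed, yields
$$-2t^{-3}\nabla\rho_A=-t^{-2}\nabla_u(\lambda_A^\top M\lambda_A)=-2t^{-2}H_\lambda v.$$

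(b) The set $N(u)$ is the convex hull of the vectors $H_\lambda v$ over the vertices $\lambda$. Apply Carathéodory's theorem and (a). ∎

This leads to our main result.

**Theorem 2.6.** *Let $J\in C^{s+1}(U,\mathbb R^k)$ with $s\ge1$.*

*(a) For every $\epsilon$ and almost every $t>0$,*
$$Z(t\epsilon)=\partial P(t\epsilon)\qquad\text{and}\qquad\mathcal H^{\max\{n-s,0\}}(C(t\epsilon))=0.$$
*If $J\in C^{n,1}$, then $C(t\epsilon)=\emptyset$ for almost every $t>0$.*

*(b) For almost every $\epsilon$, the set $W(\epsilon)$ has $\sigma$-finite $\mathcal H^{n-2}$-measure.*

*(c) Fix any $\epsilon$. For almost every $a\in\mathbb R^{k\times n}$, the set $L$ of the objective $J^a(u)=J(u)+au$ is empty if $k\le2$, and has $\sigma$-finite $\mathcal H^{\min\{k-3,n-2\}}$-measure if $k\ge3$. If $s\ge n$, then also $C=\emptyset$ for almost every $a$.*

*(d) Let $s>n$, fix $\epsilon$, and let $K\subseteq U$ be compact. There is $c>0$ such that for every $\eta>0$, the set of $t\in[1,2]$ for which $\operatorname{dist}(0,N(u))\le\eta$ at some $u\in Z(t\epsilon)\cap K$ has measure at most $c\,\eta^{(s-n)/(s-1)}$.*

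*In particular, if $J\in C^{n,1}$, then for almost every $\epsilon$ the set $\varphi^{-1}(0)=\partial P$ is a Lipschitz hypersurface. Near each of its points outside a closed set of dimension at most $n-2$, problem (1) is uniquely solvable, $\varphi$ is $C^{n-1}$ and $\nabla\varphi\ne0$.*

*Proof.* See Appendix A. ∎

Part (b) justifies the uniqueness assumption of [1, Appendix A] for every $C^2$ objective and almost every error bound.

### 2.4 Small error bounds

In applications the error bounds are small, and their components may differ by orders of magnitude. Under either of two common assumptions, no small error bound is exceptional.

**Theorem 2.7.** *Let $K\subseteq U$ be compact, and assume one of the following.*

*(i) Whenever $u\in K$, $\alpha\in\Delta_k$ and $G^\top\alpha=0$, the columns of $H_\alpha$ and the vectors $g_i$, $i\in\operatorname{supp}\alpha$, together span $\mathbb R^n$.*

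*(ii) $J$ is real analytic.*

*Then there is $\delta>0$ with $C(\epsilon)\cap K=\emptyset$ for all $\epsilon\in(0,\delta)^k$. In case (i), $\delta$ can be chosen to work for all objectives whose first and second derivatives on $K$ are within $\delta$ of those of $J$. In case (ii), for every $\epsilon$ there are only finitely many $t>0$ with $C(t\epsilon)\cap K\ne\emptyset$.*

*Proof.* See Appendix B. ∎

Condition (i) is Hillermeier's rank condition [15] for the objectives with positive multipliers.

## 3 Continuation for elliptic PDEs with reduced bases

In this section, we apply these results to Strategy 2 of [1].

### 3.1 Predictor and initialization

The predictor of Strategy 2 uses $\ker D\varphi$ and falls back on all neighboring boxes if $\|\nabla\varphi\|$ is small. Theorem 2.6(d) bounds the probability of this event. Let $s>n$ and draw $t$ uniformly from $[1,2]$. By (4), with probability at least $1-c\eta^{(s-n)/(s-1)}$,
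$$\|\nabla\varphi\|\ge2\eta\min_i\epsilon_i^2$$
at all points of $Z(t\epsilon)\cap K$ where $\varphi$ is differentiable. At corners, the cone (5) replaces the tangent space, and membership in it is decided by a linear program.

The globalization in [1] asks for a starting point on every smooth piece of $\partial P$. For $k\le n$, there is generically just one such piece per connected component.

**Corollary 3.1.** *Let $k\le n\le s$ and fix $\epsilon$. For almost every $a$, the following holds for $J^a$. If $Z_0$ is a connected component of $Z$, then $Z_0\setminus L$ is a connected $C^{1,1}$ hypersurface that is dense in $Z_0$. For $k=2$, it is all of $Z_0$.*

*Proof.* By Theorems 2.3 and 2.6(c), $Z_0$ is a connected topological $(n-1)$-manifold which is $C^{1,1}$ outside $L$. The set $L$ is empty or has Hausdorff dimension at most $n-3$, and this also bounds its topological dimension [16, Chapter VII]. A subset of dimension at most $m-2$ of a connected $m$-manifold has no interior and does not disconnect it [16, Chapter IV]. ∎

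The perturbation is compatible with the enclosure. If the gradient errors of $J$ are at most $\epsilon_i'<\epsilon_i$, then $\epsilon$ is a valid error bound for $J^a$ for all small $a$.

### 3.2 Reduced basis models

For the elliptic problem in [1, Section 3], the reduced state solves a linear system whose matrix is affine in $u$ and invertible near the compact admissible set $K$. The costs are quadratic in the state and in $u$. By Cramer's rule, $J$ is rational, so Theorem 2.7(ii) applies.

For each fixed reduced basis, $\partial P$ is therefore a Lipschitz hypersurface near $K$ for all small error bounds, and for all but finitely many multiples of any given one. If the full model satisfies (i), the same $\delta$ works for all reduced models that are sufficiently $C^2$-close to it.

## 4 Sharpness of the results

In this section, we show that the smoothness threshold and the dimension bounds in Theorem 2.6(a)–(c) cannot be improved. We take $U=\mathbb R^n$.

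### 4.1 The smoothness threshold

The first example adapts the classical counterexamples to Sard's theorem [12, 23] to gradient fields. In it, the manifold property itself fails.

**Example 4.1.** *Let $k\ge1$.*

*(a) There is an objective of class $C^{n,\gamma}$ for all $\gamma<1$ such that, for every $\epsilon\in(1,2)^k$, neither $Z$ nor $\partial P$ is a topological hypersurface.*

*(b) For $1\le s<n$, there is a $C^{s+1}$ objective for which this failure occurs on a set of Hausdorff dimension at least $n-s$, for every $\epsilon\in(1,2)^k$.*

*Construction.* Let $q_m=m+2^{n+1}$. Put $B_m=q_m^n-1$ in case (a) and $B_m=2(2q_m)^s$ in case (b). In both cases $B_m+1\le q_m^n$. Let
$$\ell_m=\prod_{j=1}^m(2q_j)^{-1},\qquad\delta_m=\prod_{j=1}^mB_j^{-1},\qquad \nu_m=\Big\lfloor\frac{q_m^n}{B_m+1}\Big\rfloor .$$

The *core* of a closed cube is the concentric cube of half its side length. Start with the unit cube as generation $0$. Divide the core of each cube of generation $m-1$ into $q_m^n$ children of side length $\ell_m$. Label each child $\Gamma$ with a digit $d(\Gamma)\in\{0,\dots,B_m\}$, using every digit at least $\nu_m$ times among the children of each cube.

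Choose $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ with $\chi(x)=x_1$ on $[-\frac14,\frac14]^n$. With $z_\Gamma$ the center of $\Gamma$, set
$$f_m(u)=\delta_m\ell_m\sum_{\Gamma\text{ of generation }m}d(\Gamma)\,\chi\Big(\frac{u-z_\Gamma}{\ell_m}\Big),\qquad J_1=u_1+\sum_{m\ge1}f_m,\qquad J_i=2u_1\quad(i\ge2).$$

*Smoothness.* The summands of $f_m$ have disjoint supports, so its derivatives of order $j$ are bounded by $c_jB_m\delta_m\ell_m^{1-j}$.

In case (a), $\delta_m\le2^{(n+1)m}\ell_m^n$. Interpolation between $j=n$ and $j=n+1$ gives $\|f_m\|_{C^{n,\gamma}}\le cB_m2^{(n+1)m}\ell_m^{1-\gamma}$, which is summable because $\ell_m\le1/m!$.

In case (b), $\delta_m=2^{-m}\ell_m^s$. Hence $\|f_m\|_{C^{s+1}}\le cB_m2^{-m}$, which is also summable.

*The zero set.* Fix $\epsilon\in(1,2)^k$. Wherever $g_1=\sigma e_1$ with $\sigma>0$, the function $\varphi$ has the sign of $\sigma-\epsilon_1$. Choose digits $d_m\in\{0,\dots,B_m-1\}$ inductively so that
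$$b_m<\epsilon_1\le b_m+\delta_m,\qquad\text{where } b_m=1+\sum_{j\le m}d_j\delta_j.$$
Let $E$ be the set of limit points of nested cubes $\Gamma_1\supset\Gamma_2\supset\cdots$ of successive generations with $d(\Gamma_m)=d_m$. Since $\nabla f_m=d(\Gamma)\delta_me_1$ on the core of $\Gamma$, the following holds for each $u\in E$ and its cubes.

- At $u$ we have $g_1=\epsilon_1e_1$, so $u\in Z$.
- On $\partial\Gamma_{m+1}$ we have $g_1=b_me_1$, so $\varphi<0$.
- At a point of $\Gamma_m$ whose further digits are $B_{m+1},B_{m+2},\dots$, we have $g_1=(b_m+\delta_m+\delta_{m+1}+\cdots)e_1$, so $\varphi>0$.

Hence $u\in\partial P$, and $\{u\}$ is a connected component of both $Z$ and $\partial P$. Neither set is a hypersurface near $u$. By Theorem 2.3(a), $E\subseteq C$.

*Dimension in case (b).* Keep exactly $\nu_m$ children with digit $d_m$ at each step, and distribute a unit mass evenly among them. A ball with radius in $[\ell_{m+1},\ell_m)$ has mass at most $c(\nu_1\cdots\nu_m)^{-1}$. Since $\nu_m$ is comparable to $q_m^{n-s}$,
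$$\frac{\log(\nu_1\cdots\nu_m)}{\log(1/\ell_{m+1})}\to n-s.$$
The mass distribution principle gives $\dim E\ge n-s$. ◇

### 4.2 The dimension of the set of corners

The bound $n-2$ in Theorem 2.6(b) is attained by analytic objectives on an open set of error bounds.

**Example 4.2.** Let $k\ge2$, $J_2=e^{u_1u_2}$ and $J_i=u_1u_2$ for $i\ne2$. Assume $|\log(\epsilon_2/\epsilon_1)|<\epsilon_1^2/2$ and $\epsilon_i<\epsilon_1$ for $i\ge3$. With $q=(u_1^2+u_2^2)^{1/2}$, the equations
$$q=\epsilon_1,\qquad u_1u_2=\log(\epsilon_2/\epsilon_1)$$
define a nonempty set of dimension $n-2$, on which $u_1^2\ne u_2^2$.

All gradients are positive multiples of one vector. By Lemma 2.1, these points lie in $Z$, with $I=\{1,2\}$. The normal polytope is the segment between $\nabla\log\|g_1\|=\nabla\log q$ and $\nabla\log\|g_2\|=\nabla\log q+\nabla(u_1u_2)$. These two vectors are linearly independent, so all these points are corners. ◇

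The bound in Theorem 2.6(c) is attained on an open set of objectives.

**Example 4.3.** Let $k\ge3$, $r=\min\{k-1,n\}$, $A=\{1,\dots,r\}$ and $j=r+1$. Put $v_0=r^{-1/2}(e_1+\dots+e_r)$, $w=(e_1-e_2)/\sqrt2$ and $\epsilon_i=r^{-1/2}$ for all $i$. Define
$$J_1=u_1+(v_0^\top u)(w^\top u),\qquad J_i=u_i\quad(2\le i\le r),$$
$$J_j=r^{-1/2}v_0^\top u+\tfrac12\|u\|^2,\qquad J_i=v_0^\top u\quad(i>j).$$
*Every objective that is sufficiently $C^2$-close to $J$ on the unit ball has a nonempty manifold of corners of dimension $r-2=\min\{k-3,n-2\}$.*

To see this, let $\Pi(u)$ be the orthogonal projection onto the span of $g_1(u),\dots,g_r(u)$, and let $\pi$ extract the last $n-r$ coordinates. Near $0$, consider
$$\Phi=\big(\log\rho_A,\ \ g_j^\top V_A(G)-\epsilon_j,\ \ \pi(g_j-\Pi g_j)\big)\in\mathbb R^{n-r+2}.$$
For $J$ itself, $\Phi(0)=0$ and $0\in Z$ with $v(0)=v_0$. The vector $\lambda^0=r^{-1/2}(e_1+\dots+e_r)\in\mathbb R^k$ is a vertex of $\Lambda(0)$.

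By Lemma 2.5(a), the first component of $\Phi$ has gradient $H_{\lambda^0}v_0=r^{-1/2}w$ at $0$. The second has gradient $v_0+r^{-1/2}\nabla\|V_A\|=v_0-w/r$. The third equals $\pi(u)$. Thus $D\Phi(0)$ is surjective. For every nearby objective, the zero set of $\Phi$ therefore contains a nonempty $C^1$ manifold of dimension $r-2$ close to $0$.

At a point of this manifold, $v=V_A(G)$ is a unit vector with $Gv\ge\epsilon$ and $I=A\cup\{j\}$. We have $v=G^\top\lambda$ with $\lambda$ supported in $A$ and close to $\lambda^0$. Since $\pi$ is injective on $\ker\Pi$, we also have $g_j=G^\top\mu$ with $\mu$ supported in $A$ and close to $r^{-1/2}\lambda^0$.

So the point lies in $Z$, and $\Lambda$ is a segment of the line $\lambda+\theta(e_j-\mu)$ containing the points with $\theta=0$ and $\theta=1$. Their images in $N$ are close to $r^{-1/2}w$ and $(r^{-1/2}-r^{-1})w+v_0$, and hence linearly independent. The line through them contains $N$ and misses $0$, so the point is a corner. ◇

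Non-uniqueness in (1) thus persists at points with $\operatorname{rk}DJ\ge2$. This corrects the dimension count in [1, Appendix A], which suggests that it generically requires $\operatorname{rk}DJ\le1$.

**Remark 4.4.** The class $C^{1,1}$ in Corollary 3.1 is optimal as well. Let $J_i=\frac12\|u-z_i\|^2$ for $i=1,2$, with $z_1\ne z_2$ and $\epsilon_1=\epsilon_2$. Then $P$ is the closed $\epsilon_1$-neighborhood of a segment, whose boundary is not $C^2$. A linear perturbation only moves the endpoints. ■

## 5 Conclusion and outlook

We have replaced the conditional, local theorem of [1] by a description of the entire boundary of the superset. For almost every error bound, this boundary is a Lipschitz hypersurface with explicit tangent cones. The required smoothness and the possible dimension of the set of corners are determined exactly.

Several questions remain for future work:

- The global results assume positive error bounds and no active constraints. It would be useful to remove both restrictions.
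- We have not shown that the exponent in Theorem 2.6(d) is optimal.
- Our results concern the set being traced. A convergence analysis of box continuation with the predictor (5) is still needed.

## A Proof of Theorem 2.6

We use four known results.

- **(F1)** (Sard, Dubovitskiĭ; see [13, Theorem 1.2].) Let $f$ be a $C^s$ map from an open subset of $\mathbb R^d$ to $\mathbb R^m$. For almost every $y$, the critical points in $f^{-1}(y)$ form an $\mathcal H^{\max\{d-m-s+1,0\}}$-null set.
- **(F2)** (Bates [4].) For $d\ge2$, the critical values of a real $C^{d-1,1}$ function of $d$ variables form a null set.
- **(F3)** (A consequence of [7, 2.10.25].) Let $Y\subseteq\mathbb R^n\times\mathbb R^m$ be a $C^1$ submanifold of codimension $d$. For almost every $y$, the slice $\{u:(u,y)\in Y\}$ has $\sigma$-finite $\mathcal H^{n-d}$-measure if $d\le n$, and is empty if $d>n$.
- **(F4)** (Yomdin [24]; see [8, Theorem 2.3].) Let $f$ be a real polynomial on a cube of side length $\ell$. Its values at points with $\|\nabla f\|\le\gamma$ can be covered by $c$ intervals of length $\gamma\ell$, where $c$ depends only on the degree and the dimension.

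*Proof of (a).* Let $\rho(u)=\min_{\alpha\in\Delta_k}\|G^\top\alpha\|/\epsilon^\top\alpha$. This function is continuous, with $P(t\epsilon)=\{\rho\le t\}$ and $Z(t\epsilon)=\{\rho=t\}$. If a point of $Z(t\epsilon)$ is interior to $P(t\epsilon)$, then $t$ is the maximum of $\rho$ on a ball with rational center and radius. So $Z(t\epsilon)=\partial P(t\epsilon)$ for all but countably many $t$.

For each of the finitely many tuples $(A_0,\dots,A_p)$ with $p\le n$, let $M$ be the set of points in $\bigcap_jU_{A_j}$ at which the functions $\rho_{A_j}-\rho_{A_0}$, $1\le j\le p$, vanish and have linearly independent gradients. Then $M$ is a $C^s$ manifold of dimension $n-p$ that does not depend on $t$.

Let $u\in C(t\epsilon)$, and take the tuple from Lemma 2.5(b). Then $u\in M$. Since $0$ is a convex combination of the $\nabla\rho_{A_j}(u)$, the vector $\nabla\rho_{A_0}(u)$ lies in the span of the $\nabla(\rho_{A_j}-\rho_{A_0})(u)$, which is the normal space of $M$. So $u$ is a critical point of $\rho_{A_0}|_M$ with value $t$.

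If $p=n$, then $M$ is countable and contributes only countably many $t$. Otherwise we apply (F1) in countably many charts. For almost every $t$, the critical points of $\rho_{A_0}|_M$ with value $t$ are then $\mathcal H^{\max\{n-p-s,0\}}$-null. This proves the bound on $C(t\epsilon)$.

If $J\in C^{n,1}$, take $s=n-1$. For $p\ge1$, the last exponent is zero, so there are no such critical points for almost every $t$. For $p=0$, the function $\rho_{A_0}$ is $C^{n-1,1}$ on an open subset of $\mathbb R^n$, and (F2) gives the same conclusion. ∎

*Proof of (b).* Let $u\in W(\epsilon)$. For some $j\in I(u)$, the face $\{\lambda\in\Lambda(u):\lambda_j=0\}$ is nonempty. It contains a vertex, whose support $A$ does not contain $j$. By Lemma 2.5(a), $(u,\epsilon)$ solves
$$\epsilon_A^\top(G_AG_A^\top)^{-1}\epsilon_A=1,\qquad g_j^\top G_A^\top(G_AG_A^\top)^{-1}\epsilon_A-\epsilon_j=0$$
in $U_A\times(0,\infty)^k$.

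The first expression does not involve $\epsilon_j$ and has nonzero derivative with respect to $\epsilon_A$. The second has derivative $-1$ with respect to $\epsilon_j$. So the solutions form a $C^1$ submanifold of codimension two. There are finitely many pairs $(A,j)$, and (F3) applies to each. ∎

*Proof of (c).* The map $F(u,a)=G(u)+a=DJ^a(u)$ is a $C^s$ submersion.

Let $u\in L$ for $J^a$, and let $X=F(u,a)$, with rows $x_i^\top$. Choose a maximal set $A\subseteq I(u)$ of linearly independent rows and an index $j\in I(u)\setminus A$. Then $r=|A|$ satisfies $1\le r\le\min\{k-1,n\}$. Since $v$ lies in the row space of $X_A$, we have $v=V_A(X)$. Therefore
$$R_A(X)=1,\qquad x_j\in\operatorname{span}\{x_i:i\in A\},\qquad x_j^\top V_A(X)=\epsilon_j.$$

By homogeneity, the first condition restricts $X_A$ to a smooth hypersurface. The other two restrict $x_j$ to an affine space of dimension $r-1$ that depends smoothly on $X_A$. Together they define a submanifold of $\mathbb R^{k\times n}$ of codimension $n-r+2$, and its preimage under $F$ has the same codimension.

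By (F3), for almost every $a$ the slice of this preimage is empty if $r=1$ and has $\sigma$-finite $\mathcal H^{r-2}$-measure otherwise. Taking the union over $(A,j)$ proves the claim for $L$.

Now let $s\ge n$. For a tuple $(A_0,\dots,A_p)$ with $p\le n$, let $\mathcal M$ be the set of matrices at which all $R_{A_j}$ equal $1$ and have linearly independent differentials. Then $F^{-1}(\mathcal M)$ is a $C^s$ manifold of dimension $kn+n-p-1$. By (F1), almost every $a$ is a regular value of the projection $(u,a)\mapsto a$ on each of these manifolds.

Suppose that $u\in C$ for such an $a$. Take the tuple from Lemma 2.5(b) for $J^a$ and $t=1$, and put $X=F(u,a)$. By the chain rule, the differentials $DR_{A_j}(X)$ are affinely independent. Euler's identity gives $DR_{A_j}(X)X=1$ for all $j$, so they are even linearly independent, and $X\in\mathcal M$.

Regularity of the projection at $(u,a)$ now means that the $u$-gradients of the defining functions $R_{A_j}\circ F$ are linearly independent. This is impossible, since $0$ lies in their convex hull. ∎

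*Proof of (d).* We use Yomdin's polynomial approximation method, but subdivide only in $u$. Constants may depend on $J$, $\epsilon$ and $K$, and it suffices to treat small $\eta$.

For each nonempty $A$, consider
$$f_A(u,\beta)=\Big\|\sum_{i\in A}\beta_i\,g_i(u)/\epsilon_i\Big\|^2$$
on the product of $U$ and the affine space $\{\beta\in\mathbb R^A:\sum_i\beta_i=1\}$.

Let $t\in[1,2]$, $u\in Z(t\epsilon)\cap K$ and $\lambda\in\Lambda(u)$ with $\|H_\lambda v\|\le\eta$. Put $A=\operatorname{supp}\lambda$ and $\beta_i=t\epsilon_i\lambda_i$. Then $\beta$ lies in the simplex, and at $(u,\beta)$
$$f_A=t^2,\qquad\nabla_uf_A=2t^2H_\lambda v,\qquad\partial_{\beta_i}f_A=2t^2\quad(i\in A).$$
So $\|\nabla_uf_A\|\le8\eta$, and the derivative along the affine space vanishes.

Set $h=\eta^{1/(s-1)}$, and cover $K$ by $O(h^{-n})$ cubes $u_0+h[-1,1]^n$ inside a fixed compact subset of $U$. On each cube, write $u=u_0+hx$ and replace $f_A$ by its Taylor polynomial of degree $s-1$ in $u$. Since $f_A$ is quadratic in $\beta$, the result is a polynomial $\tilde f(x,\beta)$ of degree at most $s+1$. For bounded $\beta$, it differs from $f_A$ by $O(h^s)$, both in value and in the gradient with respect to $(x,\beta)$.

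At the point above, we therefore have
$$\tilde f=t^2+O(h^s),\qquad\|\nabla\tilde f\|=O(h\eta+h^s)=O(h^s).$$
By (F4), the values $t^2$ arising from one cube and one set $A$ lie in $O(1)$ intervals of length $O(h^s)$. As $t\ge1$, the same holds for $t$. The total measure is $O(h^{s-n})=O(\eta^{(s-n)/(s-1)})$. ∎

*Proof of the final statement.* Let
$$\mathcal X=\{(u,\epsilon,\alpha)\in U\times(0,\infty)^k\times\Delta_k:\ Q\alpha\ge0,\ \omega=0,\ \nabla_u\omega=0\}.\tag{6}$$
By (2), (4) and Lemma 2.1, we have $u\in C(\epsilon)$ if and only if $(u,\epsilon,\alpha)\in\mathcal X$ for some $\alpha$. Hence $\{\epsilon:C(\epsilon)\ne\emptyset\}$ is $\sigma$-compact. By (a), it meets every ray in a null set, so it is a null set. The statement now follows from (b), Theorem 2.3 and (4). ∎

## B Proof of Theorem 2.7

*Case (i).* Suppose the claim fails. Then there are objectives whose first and second derivatives converge to those of $J$ uniformly on $K$, error bounds $\epsilon^m\to0$, and corresponding points $u_m\in C(\epsilon^m)\cap K$.

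Choose $\alpha^m\in S(u_m)$ with $H_{\alpha^m}v_m=0$, and pass to a subsequence with $(u_m,\alpha^m,v_m)\to(u,\alpha,v)$. Then $\|v\|=1$, $G^\top\alpha=0$ and $H_\alpha v=0$. If $\alpha_i>0$, then $i\in I(u_m)$ for large $m$, so $g_i(u)^\top v=\lim_m\epsilon_i^m=0$. Thus $v$ is orthogonal to all vectors listed in (i), a contradiction.

*Case (ii).* The set $\mathcal X$ in (6) is semianalytic. By the curve selection lemma [17], each point in the closure of a semianalytic set is the initial point of an analytic arc, defined on $[0,\tau_0)$, that lies in the set for $\tau>0$.

Along an arc in $\mathcal X$, differentiating $\omega=0$ gives
$$0=\nabla_u\omega^\top\dot u+2\dot\alpha^\top Q\alpha-2(\epsilon^\top\alpha)(\alpha^\top\dot\epsilon).$$
The first term vanishes by the definition of $\mathcal X$. So does the second: if $(Q\alpha)_i>0$, then $\alpha_i=0$, which is a minimum of $\alpha_i$, so $\dot\alpha_i=0$. Hence
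$$\alpha^\top\dot\epsilon=0\qquad\text{for }\tau>0.\tag{7}$$

If no $\delta$ existed, then by compactness some point $(u,0,\alpha)$ with $u\in K$ would lie in the closure of $\mathcal X$. On an arc starting there, each $\epsilon_i$ is analytic, zero at $\tau=0$ and positive afterwards. So $\dot\epsilon_i>0$ for all $i$ and all small $\tau>0$. This contradicts (7).

Finally, fix $\bar\epsilon$ and suppose that $C(t\bar\epsilon)\cap K\ne\emptyset$ for infinitely many $t$. These values are bounded, because $t\bar\epsilon_1\le\|g_1\|$ on $Z(t\bar\epsilon)$. So they accumulate at some $t_0\ge0$.

Apply the curve selection lemma to the part of $\mathcal X$ where $\epsilon=t\bar\epsilon$ with $t\ne t_0$. We obtain an arc with $t(0)=t_0$ and $t(\tau)\ne t_0$ for $\tau>0$. But (7) forces $\dot t=0$, a contradiction. ∎
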